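# On the sharp fixed point threshold for k-strictly pseudocontractive mappings in bounded Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study self-mappings of a Hadamard space $X$, not assumed continuous, that satisfy $d^2(Tx,Ty)\le d^2(x,y)+k[d(x,Tx)+d(y,Ty)]^2$ with $0\le k<1$. Ogwo, Izuchukwu, Aremu and Mewomo list them as θ-generalized demimetric mappings under the assumption that a fixed point exists. We determine how far this assumption can be removed. Let $X$ be bounded, of geometric dimension $n\in\{1,2,\dots,\infty\}$, and put $k_n=\frac12+\frac1{2n}$. Every such mapping has a fixed point if $k<k_n$. For each $k\in(k_n,1)$, the same space carries one without fixed points. No local compactness is required. If $X$ is compact and $2\le n<\infty$, a counterexample exists at $k=k_n$ exactly when $X$ contains a flat regular $n$-simplex. In possibly unbounded spaces, we show that for $k<k_n$ the Halpern-type iteration of Ogwo et al., applied to $T$ alone, converges strongly if and only if it is bounded. This equivalence also fails for every $k\in(k_n,1)$.

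**Keywords:** strictly pseudocontractive mappings, θ-generalized demimetric mappings, geometric dimension, Jung's theorem, Hadamard spaces

**MSC 2010:** 47H09, 47H10, 47J25, 53C23

## 1 Introduction

Throughout, $X$ is a Hadamard space, $T:X\to X$ is a mapping, $F(T)$ is its fixed point set and $\tau(x):=d(x,Tx)$ is its displacement. Following Ogwo et al. [1], we call $T$

(i) *$k$-strictly pseudocontractive*, where $k\in[0,1)$, if
$$d^2(Tx,Ty)\le d^2(x,y)+k[\tau(x)+\tau(y)]^2\quad\text{for all }x,y\in X;\tag{1}$$

(ii) *θ-generalized demimetric*, where $\theta\ne0$, if $F(T)\ne\emptyset$ and
$$\tfrac{\theta}{2}\left[d^2(x,p)+\tau^2(x)-d^2(Tx,p)\right]\ge\tau^2(x)\quad\text{for all }x\in X,\ p\in F(T).$$

The bracket in (1) is misprinted in [1]. The form above gives the assertion of [1, Remark 3.3(1)]: a $k$-strictly pseudocontractive mapping *that has a fixed point* is $\frac2{1-k}$-generalized demimetric (see also [2]). Other metric versions of strict pseudocontractivity exist; here the term always means (1).

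For a θ-generalized demimetric mapping $T$ and resolvents $J^1,\dots,J^N$ of monotone operators, Ogwo et al. studied the algorithm
$$\begin{cases}y_j=(1-\alpha_j)x_j\oplus\alpha_ju,\\ z_j=(1-\gamma_j)y_j\oplus\gamma_jS_\mu(J^N\circ\cdots\circ J^1y_j),\\ x_{j+1}=(1-\beta_j)y_j\oplus\beta_jz_j,\end{cases}\tag{2}$$
where $S_\mu x=\mu x\oplus(1-\mu)Tx$. Their convergence theorem [1, Theorem 3.7] assumes that a solution exists and that $S_\mu$ is Δ-demiclosed. For the class (1), demiclosedness is automatic (Proposition 3.2). The remaining question is when a fixed point exists.

For $k=0$ and bounded $X$, existence is due to Kirk [3]. In a Hilbert space, the class (1) contains the strict pseudocontractions of Browder and Petryshyn [4], which have fixed points on bounded closed convex sets for every $k<1$. It also contains discontinuous mappings, such as those of Kannan [5]. On bounded closed convex subsets of Hilbert spaces, the range $k<\frac12$ falls within the theory of widely more generalized hybrid mappings of Kawasaki and Takahashi [6], and we claim no novelty for that case.

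A related line of work bounds the displacement of discontinuous mappings in normed spaces; see Klee [7], Kirk [8] and Phu and Truong [9]. Recently, Adams and Frick [10] obtained the optimal form of Klee's theorem on Euclidean balls from Brouwer's and Jung's theorems. Jung's theorem was extended to CAT(0) spaces by Lang and Schroeder [11]. Caprace and Lytchak [12] showed that it characterizes the geometric dimension of Kleiner [13].

In this article, we prove that the threshold for the existence of fixed points under (1) is
$$k_n:=\frac{n+1}{2n}\quad(1\le n<\infty),\qquad k_\infty:=\frac12,$$
in *every* bounded Hadamard space of geometric dimension $n$. Thus, it is $1$ in bounded ℝ-trees, $\frac34$ in bounded two-dimensional spaces and $\frac12$ in bounded infinite-dimensional spaces, whatever their curvature or branching.

The main difficulty is the lack of compactness. The argument of [10] needs finite covers by small balls. Weak compactness is not a direct substitute, since Δ-convergence of nets need not come from a topology, even in a bounded two-dimensional complex [14]. In Lemma 3.4, we construct a finite cover by possibly large open sets, ordered so that a Pythagorean inequality holds on their overlaps. The sizes of these sets then cancel against the term $d^2(x,y)$ in (1).

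We also treat unbounded spaces, settle the case $k=k_n$ in compact spaces of finite dimension $n\ge2$, and apply the results to algorithm (2).

## 2 Preliminaries

We refer to [15] for the basic theory of Hadamard spaces. The point of $[x,y]$ at distance $t\,d(x,y)$ from $x$ is denoted by $(1-t)x\oplus ty$. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. A function $f:X\to\mathbb R$ is *$s$-convex* if
$$f((1-t)x\oplus ty)\le(1-t)f(x)+tf(y)-s\,t(1-t)d^2(x,y)$$
for all $x,y\in X$ and $t\in[0,1]$. Each function $d^2(\cdot,w)$ is $1$-convex.

A bounded sequence $\{x_j\}$ *Δ-converges* to $z$ if, for every subsequence $\{x_{j_l}\}$, the point $z$ minimizes $\limsup_l d(x_{j_l},\cdot)$. The mapping $T$ is *Δ-demiclosed* if $Tz=z$ whenever $\{x_j\}$ Δ-converges to $z$ and $\tau(x_j)\to0$.

The *geometric dimension* $\dim X$ is the supremum of the topological dimensions of the compact subsets of $X$ [13]. It does not increase on passing to a closed convex subset. For a nonempty bounded set $A$, we write $\operatorname{rad}A=\inf_{p\in X}\sup_{w\in A}d(p,w)$.

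**Lemma 2.1.** [15] *Let $f$ be continuous, bounded below and $s$-convex with $s>0$, and let $B$ be nonempty, closed and convex. Then $f$ has a unique minimizer $z$ on $B$, and $f(p)\ge f(z)+s\,d^2(z,p)$ for all $p\in B$.*

**Lemma 2.2.** [15] *Every bounded sequence has a Δ-convergent subsequence. If $\{x_j\}$ Δ-converges to $z$, then $z$ lies in every closed convex set containing the sequence, and $g(z)\le\liminf_j g(x_j)$ for every continuous convex function $g$.*

**Lemma 2.3.** [13, Proposition 5.3], [12, Lemma 2.2] *Let $\dim X\le n<\infty$. A finite family of open convex sets with empty intersection has a subfamily of at most $n+1$ members with empty intersection.*

**Lemma 2.4.** [13, Theorem 7.1]; see the proof of [12, Theorem 1.3]. *If $\dim X\ge m$ for an integer $m\ge1$, then $\mathbb R^m$ embeds isometrically in a pointed ultralimit of rescaled copies $(X,s_jd)$ of $X$. This ultralimit is a Hadamard space.*

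**Lemma 2.5.** [11]; see also [12, Section 3]. *Let $n<\infty$. If $A\subset X$ has at most $n+1$ points, then $4k_n\operatorname{rad}^2A\le\operatorname{diam}^2A$. If equality holds and $\operatorname{rad}A>0$, then the convex hull of $A$ is isometric to a regular Euclidean $n$-simplex.*

The last two lemmas are needed only in Section 4.1.

**Lemma 2.6.** [16], [1, Lemmas 2.9 and 2.10] *A resolvent $J$ of a monotone operator $A:X\to2^{X^*}$ with the range condition is a nonexpansive self-mapping of $X$. Moreover, $F(J)=A^{-1}(\mathbf 0)$, and $d^2(Jx,p)+d^2(Jx,x)\le d^2(x,p)$ for $x\in X$ and $p\in F(J)$.*

**Lemma 2.7.** [17] *Let $\xi_j\ge0$ satisfy $\xi_{j+1}\le(1-\alpha_j)\xi_j+\alpha_jh_j$, where $\alpha_j\in[0,1]$, $\sum_j\alpha_j=\infty$ and $\{h_j\}$ is bounded above. Then $\limsup_j\xi_j\le\limsup_j h_j$.*

## 3 Main results

Unless stated otherwise, $n\in\{1,2,\dots,\infty\}$. We begin with the example that limits the range of $k$. In Euclidean space, it is essentially the extremal mapping of [10].

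**Example 3.1.** Let $\dim X\ge n$ and $k>k_n$. Then there is a finite set $A\subset X$ with
$$0<\operatorname{diam}^2A\le4k\operatorname{rad}^2A.\tag{3}$$
For any finite set $A$ satisfying (3), let $Tx$ be a point of $A$ farthest from $x$. Then $T$ satisfies (1), and $\tau\ge\operatorname{rad}A>0$ on $X$.

*Proof.* Choose an integer $m\le n$ with $k_m<k$. In the copy of $\mathbb R^m$ given by Lemma 2.4, take a regular $m$-simplex of circumradius $1$. Its edges have length $2\sqrt{k_m}$. Representing the vertices by sequences gives finite sets $A_j\subset X$ with $\lim_\omega s_j\operatorname{diam}A_j=2\sqrt{k_m}$, where $\omega$ is the ultrafilter.

The circumcenters of the sets $A_j$ define a point of the ultralimit within $\lim_\omega s_j\operatorname{rad}A_j$ of every vertex. Its projection onto $\mathbb R^m$ has the same property, so this limit is at least $1$. Hence some $A_j$ satisfies (3).

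The definition of the radius gives $\tau\ge\operatorname{rad}A$. Therefore, $d^2(Tx,Ty)\le\operatorname{diam}^2A\le k[\tau(x)+\tau(y)]^2$. □

**Proposition 3.2.** *A $k$-strictly pseudocontractive mapping is bounded on bounded sets and is Δ-demiclosed. In particular, it has a fixed point if $\tau(x_j)\to0$ for some bounded sequence $\{x_j\}$.*

*Proof.* Fix $o\in X$. By (1),
$$\tau(x)\le d(x,o)+\tau(o)+d(To,Tx)\le2d(x,o)+\tau(o)+\sqrt k\,[\tau(x)+\tau(o)].$$
Since $k<1$, this proves the first assertion.

Let $\{x_j\}$ Δ-converge to $z$, with $\tau(x_j)\to0$. The function $\psi=\limsup_j d^2(x_j,\cdot)$ is continuous and $1$-convex, and $z$ minimizes it. By Lemma 2.1 and (1),
$$\psi(z)+\tau^2(z)\le\psi(Tz)=\limsup_jd^2(Tx_j,Tz)\le\psi(z)+k\tau^2(z).$$
Hence $Tz=z$. The last assertion follows from Lemma 2.2. □

The dimension enters through a version of Jung's theorem with unequal radii; compare the expansion constants of Grünbaum [18]. Let $t=(t_i)$ be a finite probability vector with at most $n+1$ nonzero entries, and let $\rho_i\ge0$. Two applications of the Cauchy–Schwarz inequality give
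$$\begin{aligned}G(t,\rho)&:=\frac12\sum_{i\ne l}t_it_l(\rho_i+\rho_l)^2=\sum_i t_i\rho_i^2+\Big(\sum_i t_i\rho_i\Big)^2-2\sum_i t_i^2\rho_i^2\\&\le\sum_i t_i\rho_i^2+\frac{n-1}{n+1}\Big(\sum_i t_i\rho_i\Big)^2\le\frac1{k_n}\sum_i t_i\rho_i^2.\end{aligned}\tag{4}$$
For $n=\infty$, the fraction $\frac{n-1}{n+1}$ is read as $1$.

**Lemma 3.3.** *Let $Y$ be a Hadamard space with $\dim Y\le n$, and let $(w_i)_{i\in I}$ be a nonempty finite family in $Y$.*

(a) *If the open balls with centers $w_i$ and radii $R_i\ge0$ have no common point, then there is a probability vector $t$ with at most $n+1$ nonzero entries such that*
$$\sum_it_iR_i^2\le\min_{p\in Y}\sum_it_id^2(p,w_i)\le\frac12\sum_{i\ne l}t_it_ld^2(w_i,w_l).$$

(b) *Suppose that $s_i,\rho_i\ge0$ and $d^2(w_i,w_l)\le s_i+s_l+(\rho_i+\rho_l)^2$ for $i\ne l$. Then for every $\delta>0$ there is $p\in Y$ with*
$$d^2(p,w_i)<s_i+\rho_i^2/k_n+\delta\quad\text{for all }i\in I.$$

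*Proof.* (a) If $n<\infty$, Lemma 2.3 allows us to assume $|I|\le n+1$. Consider the set of $\xi\in\mathbb R^I$ for which some $p\in Y$ satisfies $d^2(p,w_i)-R_i^2<\xi_i$ for all $i$. This set is nonempty, open, convex and stable under increasing the coordinates, and it does not contain $0$. Separating it from $0$ gives a probability vector $t$ such that
$$f(p):=\sum_i t_id^2(p,w_i)\ge\sum_i t_iR_i^2\quad\text{for all }p\in Y.$$
If $z$ minimizes $f$, then $f(w_l)\ge f(z)+d^2(z,w_l)$ by Lemma 2.1. Multiplying by $t_l$ and summing gives the second inequality.

(b) Otherwise, (a) applies with $R_i^2=s_i+\rho_i^2/k_n+\delta$. It gives $\sum_i t_iR_i^2\le\sum_i t_is_i+G(t,\rho)$, which contradicts (4). □

The next lemma replaces compactness. Combining a partition of unity with Brouwer's theorem is a classical device; see Debrunner and Flor [19]. The additional feature here is (c). The triangle inequality would give only $(r_i+r_l)^2$ on its right-hand side, which is too weak for our purpose.

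**Lemma 3.4.** *Let $B$ be a nonempty bounded closed convex subset of a Hadamard space $Y$. Let $\{q_m\}$ be a dense sequence in $B$ and $\{w_m\}$ a bounded sequence in $Y$. Let $g:Y\to[0,\infty)$ be continuous and convex, and let $\varepsilon>0$. Then there are $y\in B$, a finite set $I\subset\mathbb N$ and positive weights $(t_i)_{i\in I}$ with sum $1$ such that, with $r_i:=d(y,q_i)$:*

(a) *$y$ minimizes $\sum_{i\in I}t_id^2(\cdot,w_i)+g$ on $B$;*

(b) *$d^2(y,w_i)>r_i^2+d^2(q_i,w_i)-\varepsilon$ and $g(q_i)<g(y)+\varepsilon$ for $i\in I$;*

(c) *$d^2(q_i,q_l)\le r_i^2+r_l^2+\varepsilon$ for $i,l\in I$.*

*Proof.* Put $P_m=\{q_1,\dots,q_{m-1},w_m\}$ and $P=\bigcup_mP_m$. The set $P$ is countable and bounded. Let $U_m$ consist of those $y\in B$ for which $g(q_m)<g(y)+\varepsilon$ and
$$d^2(y,p)>d^2(y,q_m)+d^2(q_m,p)-\varepsilon\quad\text{for all }p\in P_m.\tag{5}$$
Each $U_m$ is open in $B$.

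We first show that finitely many of these sets cover $B$. If not, choose $y_j\in B\setminus(U_1\cup\dots\cup U_j)$. By Lemma 2.2 and a diagonal argument, we may pass to a subsequence that Δ-converges to some $z\in B$ and for which $\lim_jd(y_j,p)$ exists for all $p\in P$. Put $\psi=\limsup_jd^2(y_j,\cdot)$. Lemmas 2.1 and 2.2 give
$$\psi(p)\ge\psi(z)+d^2(z,p)\quad(p\in Y),\qquad g(z)\le\liminf_jg(y_j).$$
Since $\psi$ and $g$ are continuous and $P$ is bounded, we can choose $q_m$ so close to $z$ that $g(q_m)<g(z)+\varepsilon/2$ and
$$\psi(p)>\psi(q_m)+d^2(q_m,p)-\varepsilon/2\quad\text{for all }p\in P.$$
The set $P_m$ is finite, and the upper limit defining $\psi$ is a limit on $P$. Thus, $y_j\in U_m$ for all large $j$, contrary to the choice of $y_j$.

Hence $B=U_1\cup\dots\cup U_M$ for some $M$. Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^M$. Choose a continuous partition of unity $\chi:B\to\Sigma$ such that $\chi_m(y)>0$ only if $y\in U_m$. For $t\in\Sigma$, let $b(t)$ be the minimizer on $B$ of the $1$-convex function $f_t=\sum_m t_md^2(\cdot,w_m)+g$. Applying Lemma 2.1 to $f_t$ and $f_{t'}$ and adding, we get
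$$d^2(b(t),b(t'))\le\sup_B|f_t-f_{t'}|.$$
So $b$ is continuous, and Brouwer's theorem gives $t\in\Sigma$ with $t=\chi(b(t))$.

Put $y=b(t)$ and $I=\{i:t_i>0\}$. Then (a) holds, and (b) holds because $y\in U_i$ for $i\in I$. If $i<l$ belong to $I$, then $y\in U_l$ and $q_i\in P_l$. Thus, (5) gives $d^2(q_i,q_l)<r_i^2-r_l^2+\varepsilon$, which implies (c). □

To apply Lemma 3.4 without separability, we use the following construction. Any nonempty countable subset of $X$ lies in a countable set $Q$ that is closed under $T$ and under taking midpoints. Its closure $Y=\overline Q$ is convex, so it is a Hadamard space with $\dim Y\le\dim X$. We do not need $T(Y)\subset Y$.

**Theorem 3.5.** *Let $\dim X\le n$, and let $T:X\to X$ be $k$-strictly pseudocontractive with $k<k_n$. Suppose that there are a bounded sequence $\{v_j\}$ and numbers $0<\underline c\le c_j\le\bar c<1-k$ such that*
$$d\big(v_{j+1},(1-c_j)v_j\oplus c_jTv_j\big)\to0.\tag{6}$$
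*Then $F(T)\ne\emptyset$. In particular, $F(T)\ne\emptyset$ if $X$ is bounded.*

*Proof.* The last assertion follows by taking the Mann sequence with $c_j=(1-k)/2$. We prove the first in three steps.

*Step 1: An auxiliary convex function.* We use an averaging argument of the kind familiar from the theory of hybrid mappings [6]. Fix a free ultrafilter $\omega$ on $\mathbb N$. For a bounded real sequence $\{\xi_j\}$, put
$$E\xi_j=\lim_{m\to\omega}\frac{\sum_{j\le m}c_j\xi_j}{\sum_{j\le m}c_j}.$$
Let $\varphi(p)=E\,d^2(v_j,p)$ and $D=\operatorname{diam}\{v_j\}$. Then $\varphi$ is $1$-convex, and $\sqrt\varphi$ is $1$-Lipschitz by Minkowski's inequality. Also,
$$\varphi(v_j)\le D^2,\qquad d(p,v_1)\le D+\sqrt{\varphi(p)}.\tag{7}$$
The sequence $\{Tv_j\}$ is bounded by Proposition 3.2. For fixed $p$, (6) and the $1$-convexity of $d^2(\cdot,p)$ give
$$d^2(v_{j+1},p)-d^2(v_j,p)\le c_j\big[d^2(Tv_j,p)-d^2(v_j,p)-(1-\bar c)\tau^2(v_j)\big]+o(1).$$
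Sum over $j\le m$, divide by $\sum_{j\le m}c_j\ge\underline c\,m$ and pass to the limit. This yields
$$\varphi(p)\le E\big[d^2(Tv_j,p)-(1-\bar c)\tau^2(v_j)\big].$$
Taking $p=Tx$ and using (1), we obtain
$$\varphi(Tx)-\varphi(x)\le E\big[k(\tau(x)+\tau(v_j))^2-(1-\bar c)\tau^2(v_j)\big].$$
Maximizing over the value of $\tau(v_j)$ bounds the bracket by $\kappa\tau^2(x)$, where $\kappa=k(1-\bar c)/(1-\bar c-k)$. The bracket is also at most $\tau^2(x)+K$, where $K=\frac k{1-k}\sup_j\tau^2(v_j)$. Hence
$$\varphi(Tx)\le\varphi(x)+\tau^2(x)+\min\{K,\kappa\tau^2(x)\}\quad\text{for all }x\in X.\tag{8}$$

*Step 2: An unconstrained minimizer.* Take $Q$ and $Y$ as above, with all $v_j\in Q$. Put $\sigma=1-k/k_n>0$, and fix $\eta\in(0,1]$ with $\eta\kappa\le\sigma$. Let $L=(K+D^2+2)/(2\eta)$, and let $B$ be the closed ball of $Y$ with center $v_1$ and radius $D+\sqrt L+1$.

The set $Q\cap B$ is dense in $B$. Enumerate it as $\{q_m\}$, with repetitions if necessary. The points $w_m=Tq_m$ form a bounded sequence in $Y$. Apply Lemma 3.4 with $g=\eta\varphi$ and $\varepsilon=\eta^2$, and write
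$$\tau_i=\tau(q_i),\qquad S=\sum_{i\in I}t_i\tau_i^2.$$
The function minimized by $y$ is $(1+\eta)$-convex. So, for $p\in B$,
$$\sum_it_id^2(y,w_i)+\eta\varphi(y)+(1+\eta)d^2(y,p)\le\sum_it_id^2(p,w_i)+\eta\varphi(p).\tag{9}$$
Taking $p=v_j$, applying $E$ and using (7), we get
$$\sum_it_id^2(y,w_i)+(1+2\eta)\varphi(y)\le\sum_it_i\varphi(w_i)+\eta D^2.$$
By Lemma 3.4(b), the sum on the left is at least $S-\eta^2$, and $\varphi(q_i)<\varphi(y)+\eta$. By (8), the sum on the right is therefore at most $\varphi(y)+\eta+S+\min\{K,\kappa S\}$. Thus,
$$2\eta\varphi(y)\le\min\{K,\kappa S\}+\eta(D^2+2).\tag{10}$$
In particular, $\varphi(y)\le L$, so $y$ is an interior point of $B$ in $Y$ by (7). A local minimizer of a convex function is global. Hence (9) holds for every $p\in Y$.

*Step 3: Bounded approximate fixed points.* By (1) and Lemma 3.4(c),
$$d^2(w_i,w_l)\le r_i^2+r_l^2+\eta^2+k(\tau_i+\tau_l)^2\quad(i,l\in I).$$
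Apply Lemma 3.3(b) with $s_i=r_i^2+\eta^2/2$, $\rho_i=\sqrt k\,\tau_i$ and $\delta=\eta^2/2$. It gives $p\in Y$ with
$$d^2(p,w_i)<r_i^2+\frac k{k_n}\tau_i^2+\eta^2\quad(i\in I).$$
When this is subtracted from the first inequality of Lemma 3.4(b), the terms $r_i^2$ cancel:
$$d^2(y,w_i)-d^2(p,w_i)>\sigma\tau_i^2-2\eta^2.$$
Put $\ell=d(y,p)$. Since $\varphi(p)\le(\sqrt{\varphi(y)}+\ell)^2$, inequality (9) yields
$$\sigma S-2\eta^2\le\eta\varphi(p)-\eta\varphi(y)-(1+\eta)\ell^2\le2\eta\ell\sqrt{\varphi(y)}-\ell^2\le\eta^2\varphi(y).\tag{11}$$
As $\eta\kappa\le\sigma$, it follows that $\kappa S\le\eta(2+\varphi(y))$. Substituting into (10), we find $\varphi(y)\le D^2+4$. By (11), some $i\in I$ then satisfies
$$\tau^2(q_i)\le\eta^2(D^2+6)/\sigma,\qquad\varphi(q_i)\le D^2+5.$$
By (7), this point lies in a ball that does not depend on $\eta$. Letting $\eta\to0$ and applying Proposition 3.2, we conclude that $F(T)\ne\emptyset$. □

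Combining Theorem 3.5 with Example 3.1 gives the exact threshold.

**Corollary 3.6.** *Let $X$ be a bounded Hadamard space of geometric dimension $n\ge1$.*

(a) *If $0\le k<k_n$, then every $k$-strictly pseudocontractive self-mapping of $X$ has a fixed point, and so is $\frac2{1-k}$-generalized demimetric.*

(b) *If $k_n<k<1$, then some $k$-strictly pseudocontractive self-mapping of $X$ has no fixed point, and so is not θ-generalized demimetric for any θ.*

The step bound $1-k$ in Theorem 3.5 cannot be increased either. In particular, a bounded Picard orbit does not guarantee a fixed point for any $k>0$.

**Example 3.7.** Let $0<k<1$ and $1-k<c\le1$. Put $h=\frac2c\sqrt{k+c-1}$, and define $T:\mathbb R^2\to\mathbb R^2$ by
$$T(s,t)=\begin{cases}\big((1-\frac2c)s,\ 0\big),&(s,t)=(\pm1,0),\\[2pt]\big((1-\frac2c)s,\ \sqrt{t^2+h^2}\big),&\text{otherwise.}\end{cases}$$
Then $T$ is $k$-strictly pseudocontractive and has no fixed point. However, $(1-c)\,\mathrm{Id}+cT$ interchanges $(1,0)$ and $(-1,0)$.

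*Proof.* Only (1) needs checking. Let $x=(s,t)$ and $x'=(s',t')$. Since $\tau(x)\ge2|s|/c$,
$$\Big(1-\frac2c\Big)^2(s-s')^2=(s-s')^2+\frac{4(1-c)}{c^2}(s-s')^2\le(s-s')^2+(1-c)[\tau(x)+\tau(x')]^2.$$
The second coordinates of $Tx$ and $Tx'$ differ by at most $|t-t'|$, unless exactly one of $x,x'$ is $(\pm1,0)$. In that case, their squared difference is $(t-t')^2+h^2$, and $h^2\le(k+c-1)[\tau(x)+\tau(x')]^2$. Adding the estimates proves (1). □

At $k=k_n$, the dimension alone no longer decides the matter.

**Theorem 3.8.** *Let $X$ be a compact Hadamard space of geometric dimension $n$, where $2\le n<\infty$. There is a $k_n$-strictly pseudocontractive self-mapping of $X$ without fixed points if and only if $X$ contains an isometric copy of a solid regular Euclidean $n$-simplex.*

*Proof.* Such a copy is closed and convex. Projecting onto it shows that its vertex set has the same circumradius in $X$ as in Euclidean space. Thus, (3) holds with $k=k_n$, and the farthest point mapping of Example 3.1 is as required.

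Conversely, let $T$ be $k_n$-strictly pseudocontractive with $F(T)=\emptyset$. Then $\inf_X\tau>0$ by Proposition 3.2. Apply Lemma 3.4 with $B=Y=X$, a dense sequence $\{q_m\}$, $w_m=Tq_m$, $g=0$ and any $\varepsilon>0$. By part (a) of that lemma, the open balls with centers $w_i$ and radii $d(y,w_i)$, $i\in I$, have no common point.

Lemma 3.3(a) now provides new weights on at most $n+1$ indices. Relabel these as $0,\dots,n$, repeating points with weight zero if necessary. Denote the new weights by $t_i$, and put $\tau_i=\tau(q_i)$. By (1), Lemma 3.3(a) and Lemma 3.4(b),(c),
$$d^2(w_i,w_l)\le r_i^2+r_l^2+\varepsilon+k_n(\tau_i+\tau_l)^2\tag{12}$$
and
$$\sum_it_i(r_i^2+\tau_i^2)-\varepsilon\le\min_p\sum_it_id^2(p,w_i)\le\sum_it_i(1-t_i)r_i^2+\frac\varepsilon2+k_nG(t,(\tau_i)).\tag{13}$$
Let $\varepsilon\to0$ along a sequence on which all $t_i,r_i,\tau_i,w_i$ converge, and use the same symbols for the limits. Then (12) and (13) hold with $\varepsilon=0$, and all $\tau_i>0$.

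Comparing (13) with (4), we see that $\sum_i t_i^2r_i^2=0$ and that both inequalities in (4) are equalities for $\rho_i=\tau_i$. The first equality says that the $n+1$ numbers $t_i\tau_i$ coincide. So all $t_i>0$, and hence all $r_i=0$. Since $n\ge2$, the second says that the $\tau_i$ have a common value $\bar\tau$.

For $A=\{w_0,\dots,w_n\}$, (12) now gives $\operatorname{diam}^2A\le4k_n\bar\tau^2$, and (13) gives $\operatorname{rad}^2A\ge\bar\tau^2>0$. Lemma 2.5 completes the proof. □

**Remark 3.9.** For $2\le n<\infty$, fixed points therefore always exist at $k=k_n$ on closed balls of hyperbolic $n$-space, but need not exist on Euclidean $n$-balls.

The endpoint $k_\infty=\frac12$ fails on the closed unit ball of $\ell^2$. Given $x$, choose a standard basis vector $e_i$ with $\langle x,e_i\rangle\le\|x\|^2/2$, and put $Tx=e_i$. Then $\tau\ge1$ and $\|Tx-Ty\|^2\le2$, so (1) holds with $k=\frac12$.

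## 4 Application to some approximation problems

### 4.1 The Halpern-type proximal point algorithm

Let $J^1,\dots,J^N$ be resolvents of monotone operators $A_1,\dots,A_N$ with the range condition. We allow $N=0$, in which case the resolvents are omitted from (2). Let $u,x_1\in X$, and let $\mu\in(0,1)$ satisfy $\mu\ge k$. This is the requirement $\theta\le\frac2{1-\mu}$ of [1] for $\theta=\frac2{1-k}$. As in [1], we assume:

(C1) $\alpha_j\in(0,1)$, $\alpha_j\to0$ and $\sum_j\alpha_j=\infty$;

(C2) $0<a\le\beta_j,\gamma_j\le b<1$.

**Theorem 4.1.** *Let $X$ be a possibly unbounded Hadamard space of geometric dimension $n\ge1$. Let $T$ be $k$-strictly pseudocontractive, and let $\{x_j\}$ be generated by (2) with the parameters above.*

(a) *Let $k<k_n$ and $N=0$. Either $F(T)\ne\emptyset$ and $\{x_j\}$ converges strongly to $P_{F(T)}u$, or $F(T)=\emptyset$ and $\{x_j\}$ is unbounded.*

(b) *Let $k<k_n$ and $N\ge1$. Suppose that $Z=\bigcap_iA_i^{-1}(\mathbf 0)$ is nonempty and bounded and that $T(Z)\subset Z$. Then $\Gamma=F(T)\cap Z\ne\emptyset$, and $\{x_j\}$ converges strongly to $P_\Gamma u$.*

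(c) *If $k_n<k<1$ and $N=0$, then $T$ can be chosen so that $\{x_j\}$ is bounded and does not converge strongly, for every admissible choice of parameters and starting points.*

*Proof.* We first show that $x_j\to P_\Gamma u$ whenever $\Gamma\ne\emptyset$, where $\Gamma=F(T)$ if $N=0$. The argument follows the method of [1,17]; we include it in order to identify the limit.

For $p\in F(T)$, (1) gives
$$d^2(S_\mu x,p)\le d^2(x,p)-(1-\mu)(\mu-k)\tau^2(x).$$
So $S_\mu$ is quasi-nonexpansive, and $\Gamma$ is closed and convex. Put $p=P_\Gamma u$, $\Phi^0=\mathrm{Id}$, $\Phi^i=J^i\circ\Phi^{i-1}$, $U=S_\mu\circ\Phi^N$ and $b_j=\beta_j\gamma_j$. Then $x_{j+1}=(1-b_j)y_j\oplus b_jUy_j$. By Lemma 2.6, $d^2(x_{j+1},p)\le d^2(y_j,p)-e_j$, where
$$e_j=b_j\sum_{i=1}^Nd^2(\Phi^iy_j,\Phi^{i-1}y_j)+b_j(1-b_j)d^2(y_j,Uy_j).$$
Hence $d(x_{j+1},p)\le\max\{d(x_j,p),d(u,p)\}$, so $\{x_j\}$ is bounded. Moreover,
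$$d^2(x_{j+1},p)\le(1-\alpha_j)d^2(x_j,p)+\alpha_jh_j,\qquad h_j=d^2(u,p)-(1-\alpha_j)d^2(u,x_j)-\frac{e_j}{\alpha_j}.$$
By Lemma 2.7, $0\le\limsup_j d^2(x_j,p)\le\bar h:=\limsup_j h_j$.

Pass to a subsequence on which $h_j\to\bar h$ and $\{x_j\}$ Δ-converges to a point $z$. Along it, $e_j/\alpha_j$ is bounded, so $e_j\to0$. The mutual distances of $x_j,\Phi^0y_j,\dots,\Phi^Ny_j,Uy_j$ therefore tend to $0$. Proposition 3.2, applied to $T$ and to each $J^i$, gives $z\in\Gamma$. By Lemma 2.2, $\bar h\le d^2(u,p)-d^2(u,z)\le0$. Thus, the whole sequence converges to $p$.

(a) It remains to show that $F(T)\ne\emptyset$ if $\{x_j\}$ is bounded. For $N=0$,
$$x_{j+1}=(1-c_j)y_j\oplus c_jTy_j,\qquad c_j=(1-\mu)\beta_j\gamma_j\in[(1-\mu)a^2,(1-k)b^2].\tag{14}$$
If $\{x_j\}$ is bounded, then so is $\{y_j\}$, and $d(y_{j+1},x_{j+1})\to0$. Theorem 3.5 applies with $v_j=y_j$.

(b) Apply Theorem 3.5 to $T$ on the bounded Hadamard space $Z$.

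(c) Take $T$ from Example 3.1. The sequence stays in any closed ball containing $u$, $x_1$ and $A$, so $d(x_j,y_j)\to0$. However, (14) gives $d(x_{j+1},y_j)\ge(1-\mu)a^2\operatorname{rad}A$. Hence $\{x_j\}$ is not a Cauchy sequence. □

### 4.2 Minimal displacement

The next result applies, in particular, to the mappings with $d(Tx,Ty)\le\max\{d(x,y),h\}$ considered in normed spaces by Kirk [8].

**Theorem 4.2.** *Let $X$ be a bounded Hadamard space of geometric dimension $n\ge1$, and let $h\ge0$. If $T:X\to X$ satisfies $d^2(Tx,Ty)\le d^2(x,y)+h^2$ for all $x,y\in X$, then*
$$\inf_{x\in X}d(x,Tx)\le\frac h{2\sqrt{k_n}}.$$
*In no such space does a smaller constant than $1/(2\sqrt{k_n})$ work for all $h$ and $T$.*

*Proof.* Take $Q=\{q_m\}$ and $Y=\overline Q$ as before Theorem 3.5. Apply Lemma 3.4 with $B=Y$, $w_m=Tq_m$, $g=0$ and any $\varepsilon>0$. Then apply Lemma 3.3(b) with $s_i=r_i^2+\varepsilon/2$, $\rho_i=h/2$ and $\delta=\varepsilon/2$. We obtain $p\in Y$ with
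$$d^2(y,w_i)-d^2(p,w_i)>\tau^2(q_i)-\frac{h^2}{4k_n}-2\varepsilon\quad(i\in I).$$
By Lemma 3.4(a), the left-hand side is nonpositive for some $i$. Letting $\varepsilon\to0$ proves the bound.

For any $k>k_n$, the mapping of Example 3.1 satisfies the hypothesis with $h=\operatorname{diam}A$ and has $\tau\ge h/(2\sqrt k)$. This proves sharpness. □

### 4.3 Variational inequalities

The solutions of the variational inequality in [1, Section 4.1] are the fixed points of $P_C\circ T$. If $C$ is nonempty, bounded, closed and convex and $T$ is nonexpansive, a solution exists by [3]. This conclusion does not extend to any $k>0$.

**Example 4.3.** Let $X=[-1,1]\times[0,1]$, $C=[-1,1]\times\{0\}$ and $0<k<1$. With $\operatorname{sgn}0=1$, define
$$T(s,t)=\big(-\sqrt k\,(1-t)\operatorname{sgn}s,\ 1\big).$$
Since $\tau(s,t)\ge1-t$, we have $d(Tx,Tx')\le\sqrt k\,[\tau(x)+\tau(x')]$, so $T$ is $k$-strictly pseudocontractive. However, $P_CT(s,0)=(-\sqrt k\operatorname{sgn}s,0)\ne(s,0)$ for every $s$. The variational inequality therefore has no solution.

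## 5 Conclusion

In a bounded Hadamard space of geometric dimension $n$, the assumption $F(T)\ne\emptyset$ in [1, Remark 3.3(1)] is redundant for $k<\frac12+\frac1{2n}$ and cannot be dropped for any $k<1$ above this value. The same threshold governs whether boundedness of algorithm (2), applied to $T$ alone, implies strong convergence. The counterexamples above the threshold are discontinuous, and we make no claim that the threshold is sharp among continuous mappings. The critical case $k=k_n$ is settled for compact spaces with $2\le n<\infty$. A criterion for this case in general Hadamard spaces is left open.
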